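# EVERY BIMATRIX GAME HAS A MAXIMAL NASH SUBSET THAT IS THE SOLUTION SET OF A 0-SUM GAME

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

This work shows that every bimatrix game, with payoffs normalized to be positive, has a quasi-strict equilibrium point whose two essential submatrices have equal rank. The maximal Nash subset through such a point is the solution set of a 0-sum game of the same size. In particular, Nash-solvable games and 0-sum games have exactly the same possible solution sets. Such a point lies in every component of nonzero index, and for rational payoffs the problem of finding one is PPAD-complete.

## INTRODUCTION

Let $A$ and $B$ be real $m\times n$ matrices, and let $X$ and $Y$ be the simplices of mixed strategies of the row and column players. A pair $(x,y)$ is an *equilibrium point* of $(A,B)$ if $x$ uses only rows maximizing $Ay$ and $y$ uses only columns maximizing $x^TB$. It is *quasi-strict* if all such rows and columns are used. A *Nash subset* is a nonempty product $X_1\times Y_1$ consisting of equilibrium points. The game is *Nash-solvable* if its *solution set*, the set of all its equilibrium points, is a Nash subset.

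The solution sets of 0-sum games were characterized by Bohnenblust, Karlin and Shapley [1] and by Gale and Sherman [5]. If the optimal strategy sets $X_1,Y_1$ use $m_1$ rows and $n_1$ columns in all, then

$$m_1-\dim X_1=n_1-\dim Y_1. \tag{1}$$

Millham [13, 14] carried this analysis over to bimatrix games. For a maximal Nash subset satisfying a rank hypothesis, he found that (1) acquires a correction term. The term is the difference between the ranks of the essential submatrices of $B$ and $A$. Jansen [9] derived further dimension relations. The correction need not vanish, and it does not vanish in the example worked out in [14].

We ask whether a game can make the correction nonzero on *all* of its maximal Nash subsets. In particular, can a Nash-solvable game have a solution set that no 0-sum game has? Both answers are negative.

Previous work covers isolated equilibrium points. Raghavan [17] showed that a completely mixed game is square, and Kreps [11] that the supports of a unique equilibrium point have equal size. Jansen [10] showed that an isolated equilibrium point which survives all small payoff perturbations is quasi-strict and has square nonsingular essential submatrices. For arbitrary games the closest result is Norde's theorem [15] that a quasi-strict equilibrium point exists. It was reproved by Fujimoto, Karunathilake and Ranade [4], and recently by Hansen and Nie [7], who use simplicial maps and complexes of best-reply regions and also study computational complexity. Nothing about quasi-strictness alone is claimed as new here. The new conclusion is the equality of ranks, which quasi-strictness does not imply (Example 1).

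Theorem 1 gives, in every game, a quasi-strict equilibrium point with equal ranks. Theorem 2 builds a 0-sum game whose solution set is the corresponding maximal Nash subset. Theorems 3 and 4 locate these subsets, and Theorem 5 determines the complexity of finding one. The tools are complementary pivoting, after Lemke and Howson [12] and Scarf [18], and its orientation and degree theory, after Shapley [19] and Eaves and Scarf [3].

In the following, $A$ and $B$ have positive entries, as can be arranged by adding constants. No nondegeneracy is assumed. We write $r(\cdot)$ for rank, $\mathbf 1$ for a vector of ones, $e_j$ for a unit vector, and $\operatorname{supp}$ for support.

## I. BALANCED NASH SUBSETS

**DEFINITION 1:** Let $(x^*,y^*)$ be a quasi-strict equilibrium point with supports $I,J$, of sizes $m_1,n_1$. Its *essential submatrices* are $A_1=A_{IJ}$ and $B_1=B_{IJ}$. The point is *balanced* if $r(A_1)=r(B_1)$. A maximal Nash subset is *balanced* if it contains a balanced point.

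The rows of $A_1$ all have the same positive payoff against $y^*$, so their affine hull misses the origin and has dimension $r(A_1)-1$. Likewise the affine hull of the columns of $B_1$ has dimension $r(B_1)-1$. Hence the definition does not depend on the constants added to make the payoffs positive.

The next lemma is the form of the dimension formulas of [9, 14] that we need.

**LEMMA 1:** A quasi-strict point $(x^*,y^*)$ lies in exactly one maximal Nash subset $X_1\times Y_1$, given by

$$X_1=\{x\in X:\ \operatorname{supp}x\subseteq I,\ \text{every } j\in J \text{ is a best reply to } x\},$$
$$Y_1=\{y\in Y:\ \operatorname{supp}y\subseteq J,\ \text{every } i\in I \text{ is a best reply to } y\}.$$

Moreover, $\dim X_1=m_1-r(B_1)$ and $\dim Y_1=n_1-r(A_1)$.

**PROOF:** Every pair in $X_1\times Y_1$ is an equilibrium point. By quasi-strictness, $X_1$ contains every strategy in equilibrium with $y^*$, and $Y_1$ every strategy in equilibrium with $x^*$. So $X_1\times Y_1$ contains every Nash subset through $(x^*,y^*)$.

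At $x^*$ the coordinates in $I$ are positive and the columns outside $J$ are strictly inferior. Dividing $x$ by the common payoff of the columns in $J$ therefore identifies a neighborhood of $x^*$ in $X_1$ with a relatively open subset of $\{\xi:\xi^TB_1=\mathbf 1^T\}$. This affine space has dimension $m_1-r(B_1)$. The argument for $Y_1$ is the same. ∎

Thus a maximal Nash subset is balanced exactly when it contains a quasi-strict point and satisfies (1).

**EXAMPLE 1:** Let $m\ge3$ and $n=m+1$. Let the first row of $A$ be $(3,\dots,3,1)$, and let all its other entries be 2. Let $b_{ij}=1+m\delta_{ij}$ for $j\le m$, and $b_{i,m+1}=2$.

If $x$ is not the uniform strategy $\bar x$, column $m+1$ is not a best reply. In equilibrium row 1 is then the only best reply, which gives the point $(e_1,e_1)$. The remaining equilibrium points form the set $\{\bar x\}\times\{y:y_{m+1}=1/2\}$. This Nash subset is a whole connected component and contains completely mixed points. Yet it has $r(A_1)=2$ and $r(B_1)=m$.

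We shall use the standard polyhedral description of equilibrium points; see [20]. Introduce *labels* $\ell=1,\dots,p$, where $p=m+n$, and the following vectors of $\mathbb R^n$:

$$v_i=(A_{i\cdot})^T,\quad u_i=(B_{i\cdot})^T\quad(i\le m),\qquad v_{m+j}=-e_j,\quad u_{m+j}=e_j\quad(j\le n).$$

Put

$$Q=\{z\in\mathbb R^n:Az\le\mathbf 1,\ z\ge0\},\qquad R=\Big\{\rho\in\mathbb R^p:\rho\ge0,\ \sum_\ell\rho_\ell u_\ell=\mathbf 1\Big\}.$$

Both are polytopes, and $Q$ has dimension $n$. A point $z\in Q$ has label $i$ if $(Az)_i=1$, and label $m+j$ if $z_j=0$. Let $L(z)$ be its set of labels. For a nonempty face $F$ of $Q$, let $L(F)$ be the set of labels common to all its points. This equals $L(z)$ for $z$ in the relative interior of $F$, and the vectors $v_\ell$, $\ell\in L(F)$, have rank $\operatorname{codim}F$.

A pair $(\rho,z)\in R\times Q$ is *complementary* if $\operatorname{supp}\rho\subseteq L(z)$. There is just one such pair with $z=0$, called *artificial*.

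**LEMMA 2:** Normalizing $(\rho_1,\dots,\rho_m)$ and $z$ to have sum 1 is a homeomorphism from the nonartificial complementary pairs onto the solution set. The resulting point is quasi-strict if and only if $\operatorname{supp}\rho=L(z)$. In that case

$$r\{v_\ell:\ell\in L(z)\}=n-n_1+r(A_1),\qquad r\{u_\ell:\ell\in L(z)\}=n-n_1+r(B_1). \tag{2}$$

**PROOF:** If $z_j>0$, then $\rho_{m+j}=0$, so $\sum_{i\le m}\rho_ib_{ij}=1$. Hence some $\rho_i$ with $i\le m$ is positive, and $(Az)_i=1$ for that $i$. The best rows are therefore those with $(Az)_i=1$, and the best columns are those with $\rho_{m+j}=0$. Complementarity is now the equilibrium condition, and $\operatorname{supp}\rho=L(z)$ is quasi-strictness. The inverse map divides each strategy by the opponent's best-reply payoff against it and appends the slacks.

For (2), factor out the span of the $n-n_1$ vectors $e_j$, $j\notin J$. ∎

## II. EXISTENCE OF BALANCED NASH SUBSETS

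Degeneracy is usually removed by perturbing $Q$. That would destroy the ranks which we want to compare. We keep all faces of $Q$ and attach to each a generic combination of its vectors $u_\ell$.

**DEFINITION 2:** A *flag* is a chain $\sigma=(F_1\supset F_2\supset\dots\supset F_n)$ of faces of $Q$ with $\operatorname{codim}F_k=k$. For a face $F$ of codimension $k\ge1$, and a number $\tau>0$, put

$$w(F)=\sum_{\ell\in L(F)}\tau^{\ell q_k}u_\ell,\qquad q_k=(p+1)^{n-k}.$$

The vectors $w(F)$ are nonnegative and nonzero. The label sets increase along a flag, and $F_n$ is a vertex.

A *test determinant* is an $n\times n$ determinant with columns $w(F_k)$, $k\in T$, taken from one flag, and with its other columns taken from $\mathbf 1,e_1,\dots,e_n$. By multilinearity it equals

$$\sum \tau^{\sum_{k\in T}\ell_kq_k}\,D\big((\ell_k)_{k\in T}\big). \tag{3}$$

The sum is over all choices $\ell_k\in L(F_k)$, and $D$ is the determinant obtained by replacing each $w(F_k)$ with $u_{\ell_k}$. The exponents are distinct, since the $\ell_k$ are their digits in base $p+1$. There are finitely many test determinants, so all sufficiently small $\tau$ have the following property.

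**(G)** A test determinant vanishes only if every $D$ in (3) vanishes. Otherwise it has the sign of the lexicographically first nonzero $D$.

Near its vertex 0, $Q$ coincides with the nonnegative orthant. So the flags ending at 0 correspond to chains $J_1\subset\dots\subset J_n$ of sets of columns with $|J_k|=k$, through $L(F_k)=m+J_k$. Let $\sigma_0$ be the flag with $J_k=\{n-k+1,\dots,n\}$. For this flag the direction of $w(F_k)$ tends to $e_{n-k+1}$ as $\tau\to0$. Fix $\tau$ so small that (G) holds and $\mathbf 1$ is interior to the cone spanned by the vectors $w(F_k)$ of $\sigma_0$.

Given a flag, write $w_0=e_1$ and $w_k=w(F_k)$. Let $W_h$ be the square matrix whose columns are $w_0,\dots,w_n$, in order, with $w_h$ omitted. Put

$$\beta(\varepsilon)=\mathbf 1+\varepsilon e_1+\varepsilon^2e_2+\dots+\varepsilon^ne_n .$$

This curve meets each linear hyperplane only finitely often. We take $\varepsilon>0$ so small that, throughout $(0,\varepsilon]$ and for every flag, the curve avoids the span of any $n-1$ of the vectors $w_0,\dots,w_n$.

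**DEFINITION 3:** A pair $(\sigma,h)$, $0\le h\le n$, is a *node* if $\beta(\varepsilon)$ is a nonnegative combination of the columns of $W_h$. A flag $\sigma$ is *covering* if $(\sigma,0)$ is a node.

At a node, $W_h$ is nonsingular and all $n$ coefficients are positive. They stay positive as $\varepsilon$ decreases, since none can pass through zero.

**LEMMA 3:** Let $\sigma$ be a covering flag with $F_n\ne\{0\}$. There are an index $k$ and a vector $\rho\in R$, with support $L(F_k)$, such that $(\rho,z)$ gives a balanced point for every $z$ in the relative interior of $F_k$.

**PROOF:** The vectors $w_1,\dots,w_n$ are independent. Letting $\varepsilon\to0$ gives

$$\mathbf 1=\lambda_1w_1+\dots+\lambda_kw_k,\qquad \lambda_i\ge0,\quad\lambda_k>0, \tag{4}$$

where $k$ is the last index with a positive coefficient. Substitute the definitions of the $w_i$. Since the label sets are nested, this yields $\rho\in R$ with support exactly $L(F_k)$. A relative interior point $z$ of $F_k$ is nonzero, because 0 is a vertex and $F_k\neq\{0\}$. By Lemma 2, $(\rho,z)$ gives a quasi-strict point.

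Let $V$ be the span of the $u_\ell$, $\ell\in L(F_k)$. The corresponding $v_\ell$ have rank $k$, so by (2) it remains to prove that $\dim V=k$. Since $V$ contains $w_1,\dots,w_k$, we have $\dim V\ge k$.

Suppose $\dim V>k$. By (4), the $k$ vectors $w_1,\dots,w_{k-1},\mathbf 1$ are independent. Some $u_\ell$ with $\ell\in L(F_k)$ lies outside their span. Complete these $k+1$ vectors to a basis with a list $E$ of unit vectors, so that

$$\det(w_1,\dots,w_{k-1},u_\ell,\mathbf 1,E)\ne0 .$$

Expanding the first $k-1$ columns exhibits a nonzero coefficient $D$ of the test determinant $\det(w_1,\dots,w_k,\mathbf 1,E)$. By (G) that determinant is nonzero, contrary to (4). ∎

**LEMMA 4:** The flag $\sigma_0$ is the only covering flag that ends at 0.

**PROOF:** It is covering by the choice of $\tau$. Suppose $\beta(\varepsilon)=\sum_k\lambda_kw_k$, with all $\lambda_k>0$, for a chain $J_1\subset\dots\subset J_n$. The vector $w_n=w(\{0\})$ does not depend on the chain. The remainder $\beta(\varepsilon)-\lambda_nw_n$ is nonnegative and has support $J_{n-1}$, where $J_0=\emptyset$. Hence $\lambda_n=\min_j\beta(\varepsilon)_j/(w_n)_j$. This determines the remainder, and so determines $J_{n-1}$ and $w_{n-1}$. Repeating the argument determines the whole chain. ∎

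**THEOREM 1:** Every bimatrix game has a balanced equilibrium point. In particular, it has a maximal Nash subset satisfying (1).

**PROOF:** Join the nodes by edges of two kinds.

*Pivot edges.* Let $(\sigma,h)$ be a node, and consider

$$Z(\sigma)=\Big\{\lambda\in\mathbb R^{n+1}:\lambda\ge0,\ \sum_{k=0}^n\lambda_kw_k=\beta(\varepsilon)\Big\}.$$

The equations define a line. The set $Z(\sigma)$ is bounded, because the $w_k$ are nonnegative and nonzero. At the point belonging to the node, $\lambda_h=0$ and the other coordinates are positive. Since $W_h$ is nonsingular, $\lambda_h$ can be increased along the line. Thus $Z(\sigma)$ is a segment of positive length with this point as one end. Its other end has exactly one zero coordinate $h'$, and $h'\neq h$. Join $(\sigma,h)$ to $(\sigma,h')$. These are the only nodes with flag $\sigma$.

*Flip edges.* Let $(\sigma,h)$ be a node with $h\ge1$. Put $F_0=Q$ and $F_{n+1}=\emptyset$. In any polytope, exactly two faces lie strictly between $F_{h-1}$ and $F_{h+1}$. Replacing $F_h$ by the other one gives a flag $\sigma'$ with the same matrix $W_h$. Join $(\sigma,h)$ to the node $(\sigma',h)$.

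In this finite graph, nodes with $h=0$ have degree one and all others have degree two. The path starting at $(\sigma_0,0)$ therefore ends at another covering flag. By Lemma 4 that flag does not end at 0, so Lemma 3 supplies a balanced point. Lemma 1 then gives (1). ∎

## III. CONSTRUCTION OF THE 0-SUM GAME

**THEOREM 2:** A maximal Nash subset $S$ of $(A,B)$ is balanced if and only if there is an $m\times n$ matrix $C$ such that

(i) $S$ is the solution set of $(C,-C)$, and

(ii) at every point of $S$, each player has the same pure best replies in $(C,-C)$ as in $(A,B)$.

**PROOF:** Let $(x^*,y^*)\in S=X_1\times Y_1$ be balanced, with supports $I,J$ and common rank $s$. Put

$$A'=A-\mathbf 1\,x^{*T}A,\qquad B'=B-By^*\,\mathbf 1^T .$$

By Lemma 1, a strategy $y$ supported in $J$ belongs to $Y_1$ exactly when $A'y$ is zero on $I$ and nonpositive elsewhere. A strategy $x$ supported in $I$ belongs to $X_1$ exactly when $x^TB'$ is zero on $J$ and nonpositive elsewhere.

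The rows of $A'_{IJ}$ are those of $A_1$, less a fixed point of their affine hull. Hence $r(A'_{IJ})=s-1$, and similarly $r(B'_{IJ})=s-1$. Let the columns of $G$ be a basis of the column space of $B'_{IJ}$. Let the rows of $H$ be a basis of the row space of $A'_{IJ}$. Because the ranks agree, the product $GH$ is defined; it is the zero matrix if $s=1$. Also,

$$GHy_J=0\iff A'_{IJ}y_J=0,\qquad x_I^TGH=0\iff x_I^TB'_{IJ}=0. \tag{5}$$

Listing $I$ and $J$ first, define

$$C=\begin{pmatrix}GH&-B'_{IJ^c}\\ A'_{I^cJ}&0\end{pmatrix}.$$

By (5), $Cy=A'y$ for $y\in Y_1$, and $-x^TC=x^TB'$ for $x\in X_1$. This proves (ii). It also shows that $C$ has value 0 and that all members of $X_1$ and $Y_1$ are optimal.

Let $y$ be any optimal strategy, so that $Cy\le0$. By quasi-strictness, $x^{*T}C$ is zero on $J$ and positive elsewhere. Since $x^{*T}Cy\le0$, the support of $y$ lies in $J$, and $x^{*T}Cy=0$. As $x^*$ is positive on $I$, the vector $Cy$ vanishes on $I$. Now (5) and the remaining rows of $Cy\le0$ give $y\in Y_1$. The same argument applies to the row player, proving (i).

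Conversely, assume (i) and (ii). Theorem 1, applied to $(C,-C)$ after adding constants, shows that $S$ satisfies (1) and contains a point quasi-strict for that game. By (ii) the point is quasi-strict for $(A,B)$. By Lemma 1 it is balanced. ∎

**COROLLARY 1:** Every $m\times n$ bimatrix game has a maximal Nash subset that is the solution set of an $m\times n$ 0-sum game. If the game is Nash-solvable, this subset is its whole solution set.

The 0-sum characterization now transfers without change. For polytopes $X_1\subseteq X$ and $Y_1\subseteq Y$, let $I,J$ be the sets of rows and columns used by their members, of sizes $m_1,n_1$. Let $f_1$ count the facets of $X_1$ lying in no hyperplane $x_i=0$ with $i\in I$, and define $f_2$ likewise for $Y_1$.

**COROLLARY 2:** A product $X_1\times Y_1$ of nonempty subsets of $X$ and $Y$ is the solution set of some $m\times n$ bimatrix game if and only if $X_1$ and $Y_1$ are polytopes with

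$$m_1-\dim X_1=n_1-\dim Y_1,\qquad f_1\le n-n_1,\qquad f_2\le m-m_1 .$$

**PROOF:** By [1, 5], these conditions characterize the pairs of optimal strategy sets of $m\times n$ 0-sum games. Apply Corollary 1. ∎

When $X_1$ and $Y_1$ are points, this is the theorem of Kreps [11].

## IV. LOCATING BALANCED NASH SUBSETS

The solution set has finitely many connected components, each compact. A component $K$ is *essential* if, given any neighborhood of $K$, every sufficiently close game has an equilibrium point in that neighborhood.

A game is *nondegenerate* if no strategy has more pure best replies than the size of its support. In such a game an equilibrium point with supports of size $k$ has *index*

$$(-1)^{k+1}\operatorname{sign}(\det A_1\det B_1).$$

The index of a component $K$ of an arbitrary game is the sum of the indices of the equilibrium points near $K$ in a sufficiently close nondegenerate game. It does not depend on the game chosen, and the indices of all components sum to 1 [6, 19, 20].

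We use perturbations of a special form. For $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^n$ near $\mathbf 1$, divide row $i$ of $A$ by $\alpha_i$ and column $j$ of $B$ by $\beta_j$. The equilibrium points of this game correspond, as in Lemma 2, to the nonartificial complementary pairs of

$$Q_\alpha=\{z\ge0:Az\le\alpha\},\qquad R_\beta=\Big\{\rho\ge0:\sum\rho_\ell u_\ell=\beta\Big\}.$$

Write $L_\alpha$ for labels in $Q_\alpha$. As $(\alpha,\beta)\to(\mathbf 1,\mathbf 1)$, any sequence of complementary pairs $(\rho',z')$ has a subsequence converging to a complementary pair $(\rho,z)$ of the original game. Far enough along that subsequence,

$$\operatorname{supp}\rho\subseteq\operatorname{supp}\rho'\subseteq L_\alpha(z')\subseteq L(z). \tag{6}$$

By the same compactness argument, when $\alpha$ is close to $\mathbf 1$ every label set of $Q_\alpha$ is contained in a label set of $Q$.

Call $\alpha$ *generic* if the vectors $v_\ell$, $\ell\in L_\alpha(z')$, are independent at every $z'\in Q_\alpha$. A minimal dependence among them must involve a row label, and so imposes a nontrivial linear equation on $\alpha$. Thus every $\alpha$ outside finitely many hyperplanes is generic.

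**THEOREM 3:** Every component of nonzero index contains a balanced maximal Nash subset.

**PROOF:** We compute one Brouwer degree in two ways. For $d\in\mathbb R^n$, let $F(d)$ be the face of $Q$ on which $d^Tz$ is greatest. Suppose $d=\sum\rho_\ell v_\ell$ with $\rho\ge0$, and some point of $Q$ has all the labels in $\operatorname{supp}\rho$. Adding the corresponding inequalities of $Q$ with weights $\rho_\ell$ shows that

$$F(d)=\{z\in Q:\operatorname{supp}\rho\subseteq L(z)\}. \tag{7}$$

Put

$$P(d)=\{\rho\in R:\operatorname{supp}\rho\subseteq L(F(d))\}\times F(d),\qquad\Omega=\{d:P(d)\ne\emptyset\}.$$

For $d\in\Omega$, the set $P(d)$ is convex and consists of complementary pairs. It therefore lies in one component, where the artificial pair counts as a component of its own. If $d'$ is near $d$, then $F(d')\subseteq F(d)$, so $P(d')$ meets $P(d)$. Hence $\Omega$ is the disjoint union of the open sets $\Omega_K=\{d\in\Omega:P(d)\subseteq K\}$.

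Call a continuous, positively homogeneous map $\varphi:\mathbb R^n\to\mathbb R^n$ *admissible* if, for $d\ne0$, the vector $\varphi(d)$ is a nonzero nonnegative combination of the $u_\ell$, $\ell\in L(F(d))$. Such a map is proper, and $\varphi^{-1}(\mathbf 1)\subseteq\Omega$. The part of this preimage in $\Omega_K$ is compact, so $\deg(\varphi,\Omega_K,\mathbf 1)$ is defined. Convex combinations of admissible maps are admissible. By homotopy invariance the degree is the same number $\delta_K$ for all admissible maps. For a fixed map it is also unchanged when $\mathbf 1$ is moved slightly.

*First map.* Take a generic $\alpha$ close to $\mathbf 1$. The normal cones of the vertices $z'$ of $Q_\alpha$ form a complete simplicial fan. On the normal cone of $z'$ define

$$\psi\Big(\sum_{\ell\in L_\alpha(z')}\rho'_\ell v_\ell\Big)=\sum_{\ell\in L_\alpha(z')}\rho'_\ell u_\ell\qquad(\rho'\ge0).$$

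These definitions agree on common faces, and $\psi$ is admissible by (7).

Now take $\beta$ very close to $\mathbf 1$ and outside the span of any $n-1$ of the $u_\ell$. Every member of $R_\beta$ has at least $n$ positive coordinates, and every point of $Q_\alpha$ has at most $n$ labels. So the perturbed game is nondegenerate. Its complementary pairs $(\rho',z')$ correspond bijectively to the points $d=\sum\rho'_\ell v_\ell$ of $\psi^{-1}(\beta)$, each interior to a cone of the fan.

For a sufficiently small perturbation, each such pair is close to an original pair $(\rho,z)$ satisfying (6). By (7), $(\rho,z)\in P(d)$. Thus the preimages in $\Omega_K$ are exactly those coming from equilibrium points near $K$. If the supports have size $k$, the Jacobian of $\psi$ at $d$ has the sign of

$$\det(u_\ell)_{\ell\in L_\alpha(z')}\ \det(v_\ell)_{\ell\in L_\alpha(z')}=(-1)^{n-k}\det A_1\det B_1 .$$

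Positive scaling of rows and columns does not affect this sign. Therefore $\delta_K$ is $(-1)^{n+1}$ times the index of $K$.

*Second map.* For each nonempty proper face $F$, the vector $d(F)=\sum_{\ell\in L(F)}v_\ell$ is relatively interior to the normal cone of $F$. The cones spanned by $d(F_1),\dots,d(F_n)$, over all flags, form a barycentric subdivision of the normal fan of $Q$. Define

$$\varphi\Big(\sum_k\lambda_kd(F_k)\Big)=\sum_k\lambda_kw(F_k)\qquad(\lambda\ge0).$$

If $k$ is the last index with $\lambda_k>0$, then (7) shows that the maximizing face is $F_k$. Hence $\varphi$ is admissible.

Suppose $K$ has nonzero index, so that $\delta_K\neq0$. For small $\varepsilon$ there is then $d\in\Omega_K$ with $\varphi(d)=\beta(\varepsilon)$. A flag whose cone contains $d$ is covering. All its coefficients are positive, so $F(d)=F_n$. Since $K$ is not artificial, $F_n\ne\{0\}$. Take $k$ and $\rho$ from Lemma 3. The convex set $\{\rho\}\times F_k$ consists of complementary pairs and meets $P(d)$, so it lies in $K$. Thus $K$ contains a balanced point, and with it the convex maximal Nash subset through that point. ∎

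An essential component can have index zero, even when it is a Nash subset; see Hauk and Hurkens [8]. The next theorem covers that case too. It extends Jansen's theorem [10] from isolated points to Nash subsets of any dimension.

**THEOREM 4:** If an essential component is a Nash subset, then it is balanced.

**PROOF:** Let $K=X_1\times Y_1$ be the component. The product of the convex hulls of the factors of any Nash subset consists of equilibrium points. Hence $K$ is convex and is a maximal Nash subset. Choose $(x^*,y^*)$ in its relative interior, with supports $I,J$. Then no member of $X_1$ uses a row outside $I$, and every row in $I$ is a best reply to all of $Y_1$. The same holds for columns.

*The point is quasi-strict.* Otherwise, by symmetry, suppose that a row $i\notin I$ is a best reply to $y^*$. Its payoff deficit relative to a row in $I$ is linear and nonnegative on $Y_1$, and vanishes at $y^*$. So $i$ is a best reply to all of $Y_1$.

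Add $t>0$ to each entry of row $i$ of $A$. Since $K$ is essential, along some sequence $t\to0$ these games have equilibrium points $(x^t,y^t)$ converging to some $(x,y)\in K$. For small $t$, $\operatorname{supp}x\subseteq\operatorname{supp}x^t$. The rows used by $x$ are therefore best replies to $y^t$ in the perturbed game. They do not include $i$. In the original game, then, they are still best replies to $y^t$, and $i$ is not. Also, for small $t$, every best reply to $x^t$ is a best reply to $x$.

Thus $(x,y^t)$ is an equilibrium point of $(A,B)$. It is close to $K$, hence in $K$. So $y^t\in Y_1$ although $i$ is not a best reply to it, a contradiction.

*The ranks agree.* Otherwise, by symmetry, suppose $r(B_1)>r(A_1)$. Let $(\rho^*,z^*)$ correspond to $(x^*,y^*)$, and put $U=\operatorname{supp}\rho^*=L(z^*)$. By interchangeability, every pair $(\rho,z)$ in $K$ satisfies

$$\operatorname{supp}\rho\subseteq U\subseteq L(z). \tag{8}$$

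Let $V$ be the span of the $u_\ell$, $\ell\in U$, and let $k$ be the rank of the $v_\ell$, $\ell\in U$. By (2), $k<\dim V$. Let $\alpha\to\mathbf 1$ through generic vectors. Let $\beta\to\mathbf 1$ within $V$, avoiding the span of every set of at most $k$ of the $u_\ell$. Since $K$ is essential, along a subsequence there are complementary pairs $(\rho',z')$ converging to a pair $(\rho,z)$ in $K$ and satisfying (6).

Write $\beta-\mathbf 1=\sum_{\ell\in U}\eta_\ell u_\ell$, with $\eta$ supported in $U$ and $\eta\to0$. Eventually $\rho^*-\eta\ge0$, and then

$$\bar\rho=\tfrac12(\rho'+\rho^*-\eta)$$

belongs to $R$ and has support in $L(z)$. A segment of complementary pairs joins $(\bar\rho,z)$ to $(\rho,z)$, so $(\bar\rho,z)$ lies in $K$. By (8), $\operatorname{supp}\rho'\subseteq\operatorname{supp}\bar\rho\subseteq U$. Since $\alpha$ is generic, the $v_\ell$ with $\ell\in\operatorname{supp}\rho'$ are independent, so there are at most $k$ of them. But $\beta=\sum\rho'_\ell u_\ell$, contrary to the choice of $\beta$. ∎

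Consequently, the conditions of Corollary 2 also characterize the products that occur as essential components of $m\times n$ games, and those that occur as components of nonzero index. Necessity follows from Theorems 2–4. Sufficiency holds because the solution set of a 0-sum game is essential and has index 1. We have not decided whether an essential component of index zero which is not a Nash subset must contain a balanced point.

## V. DETERMINING A BALANCED NASH SUBSET

Consider a directed graph with in-degrees and out-degrees at most one, whose vertices have descriptions of polynomial length and whose edges can be followed in polynomial time. Given one source, one seeks another vertex of total degree one. PPAD [16] is the class of search problems reducible in polynomial time to this one. Finding an equilibrium point of a rational bimatrix game is PPAD-complete [2].

**THEOREM 5:** For bimatrix games with rational payoffs, finding a balanced equilibrium point is PPAD-complete.

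**PROOF:** Hardness follows from [2]. For membership, we show that the graph of Theorem 1 can be followed and directed in polynomial time. Neither $\tau$ nor $\varepsilon$ is ever computed.

*Flags.* Record a flag by its label sets. Linear programming finds the full label set, the dimension, and a relative interior point of any face specified by binding constraints. So flags can be recognized in polynomial time. To flip $F_h$, try making each further constraint binding on $F_{h-1}$. Retain the face of codimension $h$ that contains $F_{h+1}$ and differs from $F_h$.

*Signs of test determinants.* By (G), we need the lexicographically first nonzero coefficient in (3). If the fixed columns are dependent, there is none. Otherwise go through $k\in T$ in increasing order. At each step choose the least $\ell_k\in L(F_k)$ for which $u_{\ell_k}$ is independent of the fixed columns and the earlier choices. If every step succeeds, the result is the lexicographically first choice with $D\ne0$.

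Suppose the $s$th step fails, at index $k$. Modulo the fixed columns, the vectors $u_\ell$, $\ell\in L(F_k)$, then have rank at most $s-1$. The first $s$ labels of any choice lie in $L(F_k)$, because the label sets are nested. Hence every $D$ vanishes. In either case Gaussian elimination finds the sign.

*Nodes.* By Cramer's rule, recognizing a node requires the sign of $\det W_h$ and the signs obtained on replacing one column with $\beta(\varepsilon)$. Each of the latter is the first nonzero sign obtained by substituting $\mathbf 1,e_1,\dots,e_n$ in turn. All these are test determinants. The pivot neighbor is found by testing the other $n$ values of $h$.

*Directions.* Choose relative interior points $z_k\in F_k$ for $k=0,\dots,n$, and put

$$o(\sigma)=\operatorname{sign}\det(z_0-z_n,\dots,z_{n-1}-z_n).$$

This determinant never vanishes, so its sign does not depend on the choices. A flip reverses $o(\sigma)$, because adjacent simplices in a barycentric subdivision of $Q$ lie on opposite sides of their common facet. Give the node $(\sigma,h)$ the sign

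$$o(\sigma)\,(-1)^h\operatorname{sign}\det W_h .$$

The ends of a flip edge have opposite signs. The vector with coordinates $(-1)^h\det W_h$ is parallel to the segment $Z(\sigma)$. On moving from its end with $\lambda_h=0$ to its end with $\lambda_{h'}=0$, the coordinate $\lambda_h$ increases and $\lambda_{h'}$ decreases. So the ends of a pivot edge also have opposite signs.

Reverse all signs if necessary to make $(\sigma_0,0)$ positive. Direct pivot edges from positive nodes to negative ones, and flip edges from negative nodes to positive ones. Then in-degrees and out-degrees are at most one, and $(\sigma_0,0)$ is a source.

*Output.* Any other node of degree one is a covering flag with $F_n\neq\{0\}$. For each $k$, test whether the vectors $u_\ell$, $\ell\in L(F_k)$, have rank $k$ and have $\mathbf 1$ as a strictly positive combination. By Lemma 3, some $k$ passes. The coefficients of the combination and a relative interior point of $F_k$, both found by linear programming, give a rational balanced point by Lemma 2. ∎

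**PROCEDURE:** Start at $(\sigma_0,0)$. Alternate pivots and flips until a pivot produces a node with $h=0$. Extract a balanced point from that flag. Lemma 1 then describes its maximal Nash subset by linear inequalities, and Theorem 2 gives the matrix $C$.

**EXAMPLE 2:** The game studied in [14] is

$$A=\begin{pmatrix}1&2&3&4\\2&1&3&2\\1&2&1&4\end{pmatrix},\qquad B=\begin{pmatrix}1&2&1&3\\4&3&2&1\\3&1&2&2\end{pmatrix}.$$

Column 3 is never a best reply. When $y_3=0$, rows 1 and 3 tie, and their payoff minus that of row 2 is $-y_1+y_2+2y_4$. Put

$$x^1=(\tfrac13,0,\tfrac23),\quad x^2=(\tfrac59,\tfrac39,\tfrac19),\quad x^3=(\tfrac12,\tfrac12,0),\quad y^1=(\tfrac12,\tfrac12,0,0),\quad y^2=(\tfrac23,0,0,\tfrac13).$$

Considering the three possible signs of the payoff difference gives six maximal Nash subsets, each containing a quasi-strict point.

| Maximal Nash subset | $r(A_1)$ | $r(B_1)$ | Balanced |
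|---|---|---|---|
| $[e_1,x^1]\times\{e_4\}$ | 1 | 1 | yes |
| $\{x^1\}\times[e_4,y^2]$ | 1 | 2 | no |
| $[x^1,x^2]\times\{y^2\}$ | 2 | 2 | yes |
| $\{x^2\}\times[y^2,y^1]$ | 2 | 3 | no |
| $[x^2,x^3]\times\{y^1\}$ | 2 | 2 | yes |
| $\{e_2\}\times\{e_1\}$ | 1 | 1 | yes |

The fourth is the subset computed in [14]. By Corollary 2, it is not the solution set of any $3\times4$ bimatrix game. For its neighbor, the fifth, the construction of Theorem 2 with $G=(\tfrac12,-\tfrac12,-1)^T$ and $H=(1,-1)$ gives

$$2C=\begin{pmatrix}1&-1&1&-3\\-1&1&3&5\\-2&2&0&0\end{pmatrix},$$

whose optimal strategy sets are $[x^2,x^3]$ and $\{y^1\}$. The sixth subset is a strict equilibrium point, of index 1. The first five form a single component, which therefore has index 0, so the converse of Theorem 3 is false.
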